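# How Much Does the Interior Help? Tight Bounds for the Interior-Point Primal-Dual Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Melkonian's interior-point primal-dual method buys the arc that would be saturated first, but pays for it only up to a fraction $\lambda$ of its cost. We ask how much this can improve the worst-case ratio on instances with $k$ terminals. For set cover we show that the ratio is $\Theta(k^{\lambda}\min\{\ln k,1/\lambda\})$, uniformly in $0<\lambda<1$. The previous guarantee was $k/\lambda$. For directed Steiner tree in quasi-bipartite graphs, with ties broken arbitrarily, the ratio is $\Theta(k)$ for every $\lambda$. However, changing $\lambda$ between iterations gains a polynomial factor there. We give a rule which, given the LP optimum within a factor of two, has ratio $O((k^2/\ln k)^{1/3})$. This is optimal among deterministic rules that see only the numerical record of the run. Even a rule that sees the whole instance has ratio $\Omega(\sqrt k)$.

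(*Keywords:* Steiner tree; Set cover; Approximation algorithm; Primal-dual algorithm)

## 1. Introduction

A traditional primal-dual algorithm raises the dual variables until some constraint is tight, and then buys the corresponding arc [5]. Melkonian [7] proposed to buy the same arc but to stop the increase early, so that the dual solution stays away from the boundary. In this paper we determine how much that idea gains in the worst case.

An instance of the *directed Steiner tree problem* (DST) consists of a digraph $(V,E)$ with costs $c_e\ge0$, a root $r$, and a set $T$ of $k$ terminals, all reachable from $r$. We seek a cheapest arc set in which $r$ reaches every terminal. The nodes outside $T\cup\{r\}$ are *Steiner nodes*, and the graph is *quasi-bipartite* if no arc joins two of them. The usual LP relaxation has the dual

$$\max\ \sum_S y_S\qquad\text{s.t.}\quad\sum_{S:\,e\in\delta^-(S)}y_S\le c_e\ \ (e\in E),\qquad y\ge0,$$

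where $S$ ranges over the node sets that meet $T$ and avoid $r$, and $\delta^-(S)$ is the set of arcs entering $S$. We write $Z$ for the LP optimum and $\mathrm{OPT}$ for the integer optimum.

The *set cover problem* (SC) is the quasi-bipartite case with one terminal for each element and one Steiner node for each set. The arc from $r$ to a set carries the cost of the set, which we take to be positive. The arcs from a set to its elements are free.

For quasi-bipartite DST, Melkonian proved a factor of $k$ for the traditional algorithm and $k/\lambda$ for its interior-point version $PDint(\lambda)$. His experiments suggested that the latter is in fact the better algorithm. He asked for an analysis that captures the gain, for the right choice of $\lambda$, and whether $\lambda$ should vary during the run. We know of no later analysis of the method. We obtain the following worst-case ratios, in which all hidden constants are absolute.

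| Problem | Choice of $\lambda$ | Ratio | Theorem |
|---|---|---|---|
| SC | one value $0<\lambda<1$ | $\Theta(k^\lambda\min\{\ln k,1/\lambda\})$ | 1, 2 |
| Quasi-bipartite DST | one value $0<\lambda<1$ | $\Theta(k)$ | 4 |
| Quasi-bipartite DST | best local rule | $\Theta((k^2/\ln k)^{1/3})$ | 3, 5 |
| Quasi-bipartite DST | any rule | $\Omega(\sqrt k)$ | 6 |

A *local* rule is deterministic and sees only $k$, an estimate of $Z$, and the numerical record of the run (Definition 1). The upper bounds are relative to $Z$, and the lower bounds are relative to $\mathrm{OPT}$. As in [7], ties between arcs are broken arbitrarily. Theorems 4–6 use unfavorable tie-breaking, while the other results hold for all tie-breaking.

These are results about the method, and they do not improve the approximability of the problems. Logarithmic factors are achieved for SC by the greedy algorithm (Chvátal [2]), and for quasi-bipartite DST by Hibi and Fujito [6] and by Friggstad, Könemann and Shadravan [3]. The work closest to ours is by Friggstad and Mousavi [4]. They showed that the traditional algorithm may build a dual solution that is too small by a factor of $\Omega(k)$, and they repaired this on minor-free graphs by letting arcs be paid for twice. Our Lemma 5 is a variant of their count of expansion arcs, and our chains in Subsection 4.4 are modelled on their example. Borodin, Cashman and Magen [1] gave adversary lower bounds for a different model of primal-dual algorithms.

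Section 2 describes the method. Section 3 treats SC, Section 4 treats DST, and Section 5 lists open problems.

## 2. The Interior-Point Primal-Dual Method

All graphs below are quasi-bipartite.

### 2.1 The Algorithm

Let $A\subseteq E$. Following [7], a *leaf-component* is a strongly connected component $C$ of $(V,A)$ that contains a terminal and cannot be reached from $r$ or from a terminal outside $C$. Its *moat* is the set of nodes that reach $C$ in $(V,A)$. Every terminal of the moat lies in $C$. Every terminal of the graph is reachable from $r$ or from some leaf-component.

For an arc $e$, let $s_e$ be the slack of its dual constraint, and let $d_e$ be the number of moats that it enters.

**Algorithm 2.1** Primal-Dual with a Step Rule

1. Set $y\leftarrow0$, $A\leftarrow\emptyset$, $t\leftarrow0$.
2. While $A$ is infeasible:
   - Among the arcs with $d_e\ge1$, choose $e$ minimizing $s_e/d_e$. Call this minimum $\tau$.
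   - Choose a *step* $\epsilon\in[0,\tau]$.
   - Add $\epsilon$ to $t$ and to $y_S$ for every moat $S$. Then add $e$ to $A$.
3. Delete redundant arcs in reverse order, and return the remaining set $F$.

We call $t$ the *clock*, and write $m$ for the number of moats at the start of an iteration. The *level* of an arc with $d_e\ge1$ is $t+s_e/d_e$. The level $\ell$ of an iteration is that of the chosen arc.

The traditional algorithm takes $\epsilon=\tau$. The algorithm $PDint(\lambda)$ takes

$$\epsilon=\max\{0,\ \tau-(1-\lambda)c_e/d_e\}.\tag{1}$$

Choosing $\epsilon$ freely is the same as choosing a new $\lambda\in[0,1]$ in every iteration.

**Definition 1** *A step rule is* local *if $\epsilon$ is a deterministic function of $k$, of a given number $U\in[Z,2Z]$, and of the list of quadruples $(m,d_e,\tau,c_e)$ from the current and earlier iterations. Iterations that choose a zero-cost arc, where necessarily $\epsilon=0$, are left out of the list.*

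The worst case of a local rule is also taken over the admissible values of $U$.

### 2.2 Basic Properties

**Lemma 1** *Every leaf-component of $A+e$ contains a leaf-component of $A$. Adding the chosen arc $e$ leaves at most $m-d_e+1$ moats.*

**Proof:** Let $C'$ be a leaf-component of $A+e$. A terminal of $C'$ is reachable in $A$ from some leaf-component $C$ of $A$, and this forces $C\subseteq C'$. This proves the first claim, and the second when $d_e=1$.

If $d_e\ge2$, the head of $e$ is a Steiner node, so its tail $u$ is a terminal or $r$. In $A+e$ the node $u$ reaches all $d_e$ components whose moats $e$ enters. A new leaf-component containing one of them must contain $u$, so there is at most one such component. $\square$

In particular, $m$ never increases.

**Lemma 2** *In every iteration, $c_e\le Z$ and $m\ell\le Z$. Also $|F|\le2k$, so every step rule gives $c(F)\le2kZ$.*

**Proof:** The step $\epsilon=\tau$ would give a feasible dual solution that saturates $e$. Since $m$ never increases, its value would be at least $m\ell$. Weak duality gives both inequalities.

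The output is an arborescence in which every Steiner node has a terminal child. Hence it has at most $k$ Steiner nodes, as observed in [7]. $\square$

## 3. The Set Cover Problem

### 3.1 Levels and Prices

On an SC instance, $PDint(\lambda)$ first buys all the free arcs. After that, there is one moat for each element in the set $R$ of uncovered elements. We write $y_u$ for the dual variable of element $u$. A set $S$ that meets $R$ has level

$$\frac{c_S-y(S\setminus R)}{|S\cap R|}.$$

If $S$ is chosen at level $\ell$, then by (1) the clock becomes

$$\max\{t,\ \ell-(1-\lambda)c_S/|S\cap R|\}.\tag{2}$$

To each $u\in S\cap R$ we assign the level $\ell_u=\ell$ and, as in [2], the price $\pi_u=c_S/|S\cap R|$. The output costs at most $\sum_u\pi_u$.

**Lemma 3** *The levels of the iterations never decrease, and $y_u\le\lambda\ell_u$ for all $u$. List a set $S$ as $v_n,\dots,v_1$ in the order of covering, and put*

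$$\sigma_j=c_S-\sum_{i>j}y_{v_i},\qquad q_j=\sigma_j/j.$$

*Then $\ell_{v_j}\le q_j$ for all $j$, and $q_j\le q_{j-1}\le\frac{j}{j-1}\,q_j$ for $j\ge2$.*

**Proof:** We use the fact that $x\le\sigma/j$ implies $(\sigma-x)/(j-1)\ge\sigma/j$.

Suppose that $t\le\lambda\ell$ at the start of an iteration, as is true initially. Since $c_S/|S\cap R|\ge\ell$ for the chosen set, the value (2) is also at most $\lambda\ell$. The newly covered elements are frozen at this value, which does not exceed the level of any set. So no level decreases, and the first claim follows by induction.

If $v_j$ is the first listed element of $S$ covered in its iteration, then $q_j$ is the level of $S$ in that iteration, so $q_j\ge\ell_{v_j}$. The fact above extends this to the other elements of that iteration and gives $q_{j-1}\ge q_j$. The last inequality says that $\sigma_{j-1}\le\sigma_j$. $\square$

### 3.2 Theoretical Guarantee

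**Theorem 1** *For $0<\lambda<1$, the output of $PDint(\lambda)$ on an SC instance with $k$ elements costs at most $k^\lambda\min\{H_k,48/\lambda\}\,Z$, where $H_k=\sum_{j\le k}1/j$.*

**Proof:** Scale the costs so that $Z=k$. Call an integer $p\ge0$ *thin* if every element $v$ with $\ell_v<4^{p+1}$ has $y_v\le\lambda4^p/2$. Let $\beta(u)$ be the number of thin $p$ with $4^{p+1}\le\ell_u$. We first show that

$$\pi_u\le\ell_u\,k^\lambda\,2^{-\lambda\beta(u)/2}.\tag{3}$$

Let $S$ be the set that first covers $u$, listed as in Lemma 3, and let it cover $h$ new elements. Then $q_h=\ell_u$ and $\pi_u=\ell_u\sigma_n/\sigma_h$. For $h<j\le n$ put $w_j=\log_2\frac j{j-1}$. If $y_{v_j}\le\theta q_j$ with $0\le\theta\le1$, Bernoulli's inequality gives $\sigma_{j-1}/\sigma_j\ge1-\theta/j\ge(1-1/j)^\theta$. That is,

$$\log_2(\sigma_j/\sigma_{j-1})\le\theta w_j.\tag{4}$$

By Lemma 3 we can always take $\theta=\lambda$. We can take $\theta=\lambda/2$ when $q_j\in[4^p,4^{p+1})$ for a thin $p$.

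Let $\alpha$ be the number of $p\ge0$ with $2\cdot4^p\le q_n$. Then $n\le k2^{-\alpha}$. This is trivial for $\alpha=0$; otherwise it follows from $q_n\ge2^\alpha$ and $nq_n=c_S\le Z=k$.

At least $\beta(u)-\alpha$ of the integers $p$ counted by $\beta(u)$ satisfy $q_n<2\cdot4^p$. Fix one of them. The sequence $q_n\le\dots\le q_h$ grows by a factor of at most $2^{w_j}\le2$ from $q_j$ to $q_{j-1}$. Hence it has a term in $[4^p,2\cdot4^p)$, and it ends at or above $4^{p+1}$. So the indices $j>h$ with $q_j\in[4^p,4^{p+1})$ have $\sum w_j\ge1$. Summing (4), we obtain

$$\log_2\frac{\sigma_n}{\sigma_h}\le\lambda(\log_2k-\alpha)-\frac\lambda2(\beta(u)-\alpha)\le\lambda\log_2k-\frac\lambda2\beta(u).$$

This proves (3).

By Lemma 2, at most $Z/x$ elements have level at least $x$. Thus $\sum_u\ell_u\le H_kZ$, and (3) gives the first bound. For the second, we split $\sum_u\ell_u2^{-\lambda\beta(u)/2}$ into three parts.

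- The elements with $\ell_u<4$ contribute at most $4Z$.
- The elements with $y_u>\lambda\ell_u/32$ contribute at most $32Z/\lambda$, since $\sum_uy_u\le Z$.
- Any other element $u$ has $\ell_u\in[4^{p+1},4^{p+2})$ for some $p\ge0$, and $y_u\le\lambda4^p/2$. Elements of smaller level were covered earlier and have no larger dual value, so $p$ is thin. If $p$ is the $i$-th smallest thin integer, then $\beta(u)\ge i$. The levels in $[4^{p+1},4^{p+2})$ sum to at most $4Z$. Hence this part is at most $4Z\sum_{i\ge1}2^{-\lambda i/2}\le12Z/\lambda$.

The total is at most $48Z/\lambda$. $\square$

### 3.3 Bad Case Example

**Theorem 2** *For $0<\lambda<1$ and $k\ge16$ there is an SC instance with at most $k$ elements on which every run of $PDint(\lambda)$ costs $\Omega(k^\lambda\min\{\ln k,1/\lambda\})\,\mathrm{OPT}$.*

**Proof:** Let $W$ be the power of two in $(k/8,k/4]$, and put

$$J=\min\{\lfloor1/\lambda\rfloor,\lfloor\tfrac12\log_2k\rfloor\},\qquad n=\Big\lceil\frac k{2J}\Big\rceil,\qquad\gamma_j=\prod_{i=2}^j\Big(1-\frac\lambda i\Big)^{-1}.$$

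Then $\gamma_1=1$, $\gamma_{j-1}=\gamma_j-\lambda\gamma_j/j$, and $\gamma_j/j$ is strictly decreasing. For each $p=0,\dots,J-1$, create:

- a block $Y_p$ of new elements $v_2,\dots,v_n$, with a set $\{v_j\}$ of cost $2^p\gamma_j/j$ for each $j$;
- a group $X_p$ of $W/2^p$ new elements, with a set $Y_p\cup\{u\}$ of cost $2^p(\gamma_n+1)$ for each $u\in X_p$.

Finally, add the set $X=\bigcup_pX_p$ with cost $6W$. There are at most $J(n-1)+2W\le k$ elements.

We claim that each block is covered by its singletons in the order $v_n,\dots,v_2$, and that $X$ is never chosen. Suppose this holds up to some iteration. By (2) and Lemma 3, an element covered by its singleton was frozen at exactly $\lambda$ times the cost of that singleton.

If $v_j,\dots,v_2$ are the uncovered elements of $Y_p$, the sets $Y_p\cup\{u\}$ therefore have level $2^p(\gamma_j+1)/j$. This exceeds the level of $\{v_j\}$, which is the cheapest remaining singleton of the block and costs less than $2^p$. Once $Y_p$ is covered, the unchosen sets $Y_p\cup\{u\}$ have level $2^{p+1}$.

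The covered elements of $X$ thus have total dual value at most $\sum_p(W/2^p)\lambda2^{p+1}\le2W$. Let $p$ be the least index for which $X_p$ has an uncovered element. Fewer than $2W/2^p$ elements of $X$ are uncovered, so $X$ has level above $2^{p+1}$. Some other set has level at most $2^{p+1}$, so the claim persists.

Each set $Y_p\cup\{u\}$ is therefore chosen. It survives the deletion phase because no other chosen set contains $u$. So the output costs at least $JW\gamma_n$. We have

$$k^\lambda\ge n^\lambda\ge\gamma_n\ge(n/e)^\lambda\ge\big(\lambda k/(2e)\big)^\lambda\ge k^\lambda/8.$$

Also $2^Jk^\lambda\le2k$, since $J=1$ when $\lambda>1/2$, and $2^J\le\sqrt k$ in any case. The set $X$, together with one set $Y_p\cup\{u\}$ for each $p$, is a cover of cost at most $6W+2^J(\gamma_n+1)\le38W$. The ratio is at least $Jk^\lambda/304$. $\square$

In particular, $PDint(\lambda)$ is an $O(\log k)$-approximation for SC if and only if $\lambda=O(1/\log k)$.

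## 4. The Directed Steiner Tree Problem

### 4.1 Intuition Behind the Algorithm

In DST a moat can pay for many arcs and then disappear. Another moat may later find these arcs already $\lambda$-saturated, and buy all of them while the clock stands still.

To prevent this, we stop at a small additive margin from the boundary, and we shrink the margin whenever a moat disappears. An arc paid for in the past then needs a fresh payment before it can be bought. A wide margin leaves room for large fresh payments, but it also leaves part of each arc unpaid. The rule below balances these two effects.

### 4.2 The Shrinking-Margin Rule

Let $k\ge3$ and $0<Z\le U\le2Z$. Put $N=(k\ln k)^{1/3}$ and $\delta=U/N$. For integers $m\ge1$ define

$$g_m=\begin{cases}\min\{U,\ 2\delta\exp(N/m)\}&\text{if }m\le N,\\0&\text{if }m>N,\end{cases}\qquad\Gamma=\sum_mg_m,\qquad\mu_m=\delta+\frac\delta\Gamma\sum_{j<m}g_j.$$

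Thus $\delta=\mu_1\le\mu_2\le\dots\le2\delta$. The *shrinking-margin rule* is the local rule

$$\epsilon=\max\{0,\ \tau-\mu_m\}.\tag{5}$$

No LP needs to be solved to find $U$. If $D$ is the largest distance from $r$ to a terminal, then $D\le Z\le kD$. It suffices to try $U=2^jD$ for $0\le j\le\lceil\log_2k\rceil$ and keep the cheapest output.

### 4.3 Theoretical Guarantee

A set $B\subseteq E\setminus A$ is a *minimal augmentation* of $A$ if it is inclusion-minimal with $A\cup B$ feasible. Because deletion is done in reverse order, $F\setminus A$ is a minimal augmentation of every intermediate set $A$.

Call an arc *internal for* a leaf-component $C$ if it enters the moat of $C$, and either its head is in $C$ or its tail is reachable from $C$ in $A$.

**Lemma 4** *Suppose that $e$ is chosen in iteration $i'\ge i$, and that the number of moats is unchanged from the start of iteration $i$ to the end of iteration $i'$. If $e$ enters a moat in iteration $i$, then it enters only one, and it is internal for that leaf-component.*

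**Proof:** Let $e=(u,v)$ enter the moat of $C$ in iteration $i$. If $u$ is a Steiner node, then $v$ is a terminal, so $v\in C$ and we are done.

Otherwise, note that by Lemma 1 the leaf-components of iteration $i$ lie in distinct leaf-components after iteration $i'$. Let $C^+$ be the one containing $C$. Since $u$ reaches $C^+$, it is a terminal of $C^+$. This determines $C$ uniquely. In iteration $i$ the terminal $u$ is not reachable from $r$, so it is reachable from some leaf-component. That component must lie in $C^+$, so it is $C$. $\square$

**Lemma 5** *If $A$ has $m$ leaf-components, a minimal augmentation $B$ of $A$ has at most $2m$ internal arcs.*

**Proof:** Start with the nodes that $r$ reaches in $A$. Repeatedly take an arc of $B$ from a reached node to an unreached node, and add everything that its head reaches in $A$. Stop when all terminals are reached. By minimality, every arc of $B$ is taken.

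For each leaf-component $C$, *mark* the arc $f_C$ in whose step $C$ is reached. The *parent* of an arc is the arc in whose step its tail was reached, if there is one.

Let $e$ be unmarked and internal for $C$. Its head reaches $C$, so $f_C$ was taken before $e$. Hence the head of $e$ is not in $C$, and its tail is reachable from $C$ in $A$. Change the parent of $e$ to $f_C$.

The parents still define a forest. Each arc, together with its ancestors and $A$, contains a path from $r$ to its head. So the marked arcs and their ancestors augment $A$ to a feasible set, and by minimality they are all of $B$.

Map each unmarked internal arc to a nearest marked descendant. This map is injective: we recover the arc by climbing from its image until the parent is marked. So there are at most $m$ unmarked internal arcs, and at most $m$ marked ones. $\square$

**Theorem 3** *On quasi-bipartite DST with $k\ge3$ and $0<Z\le U\le2Z$, rule (5) gives $c(F)=O((k^2/\ln k)^{1/3})\,Z$.*

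**Proof:** A *stage* is a maximal sequence of iterations with the same $m$. We divide $F$ into three classes.

*Arcs chosen while $m>N$.* In these iterations $\tau\le Z/m<\delta$. All steps so far are therefore zero, and $c_e=d_e\tau\le d_e\delta$. By Lemma 1, the numbers $d_e-1$ sum to at most $k$ over the run. Since $|F|\le2k$, this class costs at most $3k\delta$.

*Arcs that end a stage with $m\le N$.* There are at most $N$ of them, so they cost at most $NZ$ by Lemma 2.

*The remaining arcs.* Let $e$ be one of these, chosen with $m\le N$ moats. By Lemma 1, $d_e=1$ when it is chosen, so its slack after that step is at most $\mu_m\le2\delta$.

We first show that $c_e\le g_m$. View each positive step as a continuous increase of the clock. While $e$ is being paid for, (5) ensures $s_e/d_e\ge\delta$. So $s_e$ decreases at rate $d_e\le s_e/\delta$, and hence $s_e\ge c_e\exp(-t/\delta)$ throughout. When $e$ is bought, $t\le\ell\le Z/m\le N\delta/m$. Thus $c_e\le2\delta\exp(N/m)$. Also $c_e\le Z\le U$.

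Let $\mathrm{pay}(e)$ be the decrease of $s_e$ during the stage in which $e$ is chosen. We claim that

$$c_e\le2\delta+(\Gamma/\delta)\,\mathrm{pay}(e).\tag{6}$$

If $s_e$ did not decrease in earlier stages, then $c_e\le2\delta+\mathrm{pay}(e)$, and (6) follows from $\Gamma\ge g_1\ge\delta$. Otherwise, the last decrease in an earlier stage took place with at least $m+1$ moats, and it left $s_e\ge\mu_{m+1}$. Then

$$\mathrm{pay}(e)\ge\mu_{m+1}-\mu_m=\delta g_m/\Gamma\ge\delta c_e/\Gamma,$$

which again gives (6).

By Lemmas 4 and 5, an iteration with $m$ moats and step $\epsilon$ contributes at most $2m\epsilon$ to the sum of $\mathrm{pay}(e)$ over this class. It adds $m\epsilon$ to the dual objective, so that sum is at most $2Z$. The class therefore costs at most $4k\delta+2(\Gamma/\delta)Z$.

Altogether,

$$c(F)\le(14k/N+N+2\Gamma/\delta)\,Z.$$

Splitting the sum $\Gamma$ at $m=4N/\ln k$ gives $\Gamma\le U(4N/\ln k+2k^{1/4})=O(UN/\ln k)$. Hence $\Gamma/\delta=O(N^2/\ln k)$. Finally, $N^2/\ln k=k/N=(k^2/\ln k)^{1/3}$, and $N=O(k/N)$. $\square$

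### 4.4 Bad Case Examples

Our examples have some *main* terminals, each with an arc from $r$. Certain main terminals are *travellers*. A traveller $b=z_0$ owns a chain of further terminals $z_1,\dots,z_n$ and Steiner nodes $p_1,\dots,p_n$, with the following arcs:

- free arcs $b\to z_j$ and $p_j\to z_{j-1}$ for $1\le j\le n$;
- the *links* $z_j\to p_j$ and, if $n\ge1$, the *exit* $r\to z_n$;
- free arcs $p_j\to a$ for $a$ in some set of main terminals that are not travellers, called the *sponsors* of link $j$.

The graph is quasi-bipartite. Its optimum is at most the total cost of the arcs from $r$ to the main terminals.

We specify the chains and their costs by a *script*. This is a sequence of moves with nondecreasing levels. The clock starts at $0$, and a move of level $\ell$ takes it from $t$ to some value in $[t,\ell]$. There are two kinds of move.

- *Kill* a main terminal $a$ that is not a traveller. Write $\ell(a)$ for the level and $t(a)$ for the clock after the move. The arc $r\to a$ gets cost $\ell(a)$.
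- *Advance* a traveller $b$, by appending a link with a sponsor set $P$. All of $P$ must have been killed before the previous advance of $b$; for its first advance, $P=\emptyset$.

Let $t_b$ be the clock just after the previous advance of $b$, or $0$ if there was none. The new link gets cost

$$\ell-t_b+\sum_{a\in P}t(a).\tag{7}$$

For $a\in P$, let $P_a$ consist of $a$ and the members of $P$ killed after it. We require

$$\sum_{a'\in P_a}\big(\ell(a)-t(a')\big)\le\ell-t_b\qquad\text{for all }a\in P.\tag{8}$$

Let $\ell^*$ be the last level of the script. The exit of $b$ gets cost $\ell^*$ minus the clock after the last advance of $b$. The arcs from $r$ to the unkilled main terminals get any costs greater than $\ell^*$.

**Lemma 6** *With the steps of the script and suitable tie-breaking, Algorithm 2.1 begins by buying the arcs of the moves in order, interleaved only with free arcs. Each move has its prescribed level, has $d_e=1$, and starts with one moat for each unkilled main terminal. Whatever the later steps are, the output contains every link.*

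**Proof:** First buy all arcs $b\to z_j$, then all arcs to sponsors and all arcs $p_1\to b$. Immediately after link $j$ of a chain, buy $p_{j+1}\to z_j$ if it exists.

The moats then have the following form. An unkilled non-traveller has the moat consisting of itself and the heads of the links it sponsors. A traveller that has advanced $j$ times has the moat consisting of $z_0,\dots,z_j$, $p_1,\dots,p_j$, and $p_{j+1}$ if it exists. Three kinds of arc enter these moats.

- An arc from $r$ to an unkilled main terminal has level equal to its cost.
- The next link of a traveller $b$ has no unkilled sponsor. It has received $\sum_{a\in P}t(a)+t-t_b$, so by (7) it has its prescribed level. Similarly, an exit that enters a moat has level $\ell^*$.
- If a link has unkilled sponsors, they form a set $P_a$. Its level is $\big(\ell-t_b+\sum_{a'\in P_a}t(a')\big)/|P_a|$, where $\ell$ and $t_b$ are the values in its cost (7). By (8), this is at least $\ell(a)$.

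Since the levels of the script are nondecreasing, the arc of the next move always has minimum level.

After the script, the exit of $b$ has a lower level than $r\to b$, so the latter is never bought. The only bought path from $r$ to $b$ then uses every link of its chain. $\square$

Once the number of main terminals is fixed, the quadruple $(m,d_e,\tau,c_e)$ of a move does not depend on later moves. So we may write a script one move at a time and let a local rule supply the steps.

**Theorem 4** *For $0<\lambda<1$ and $k\ge3$, the worst-case ratio of $PDint(\lambda)$ on quasi-bipartite DST lies between $(k-2)/3$ and $2k$.*

**Proof:** The upper bound is Lemma 2. For the lower bound, take a non-traveller $a$ and a traveller $b$, and give all moves level $1$. Kill $a$, which sets the clock to $\lambda$. Advance $b$ once without sponsors, and then $k-3$ times with sponsor $a$.

By (1) and (7), every link costs $1$ and the clock stays at $\lambda$. Condition (8) holds with equality. Giving $r\to b$ cost $2$, we have $\mathrm{OPT}\le3$, while the output costs at least $k-2$. $\square$

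**Theorem 5** *Every local rule has worst-case ratio $\Omega((k^2/\ln k)^{1/3})$ on quasi-bipartite DST.*

**Proof:** Let $k$ be large. Let $G$ be the largest integer such that $M=2^G$ satisfies $M^3G^2\le k$. Then $M^2G=\Theta((k^2/\ln k)^{1/3})$. There are $4M+1$ main terminals:

- $M$ travellers;
- $2M-1$ *donors*, in groups $D_0,\dots,D_G$ with $|D_i|=2^{G-i}$;
- $M+1$ *tuners*;
- one further terminal $x$.

Put $K=4M(5G+7)$ and give the rule $U=2K$. The script has two phases.

*Phase 1.* A *tick* advances the first traveller, without sponsors, at level $t+1$. It creates a link of cost at least $1$ and raises the clock by at most $1$. If the number of ticks ever reaches $\lfloor k/2\rfloor$, we end the script at once.

Tick until $t\ge G$. Then, for $i=0,\dots,G$, set $L_i=t+1$, kill all of $D_i$ at level $L_i$, and tick until $t\ge L_i+1$.

The latest level never exceeds $t+1$, so the levels are nondecreasing. We have $L_0<G+2$ and $L_{i+1}<L_i+3$, and the phase ends with $t+1<4G+5$.

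*Phase 2.* Kill a tuner at level $t+1$. From now on let $\eta=\ell(a)-t(a)$, where $a$ is the most recently killed tuner. Initially $0\le\eta\le1$.

Play $MG+M+1$ rounds. In a round that starts with clock $t_0$, advance every traveller once at level $t_0+\eta$. If a tuner was killed immediately before the round, use no sponsors. Otherwise, the sponsors are all the donors and the most recently killed tuner. If the clock rises by at least $1/M$ during the round, kill a new tuner right after it, at the level of the round.

Each such kill lowers $\eta$ by at least $1/M$ and leaves it nonnegative, so $M+1$ tuners suffice. A round that follows a kill has the level of that kill. Any other round exceeds the level of its predecessor by an amount in $[0,1/M)$. Thus the levels are nondecreasing and stay below $5G+7$.

*Validity.* In a sponsored round, all the sponsors were killed before the preceding round, as required. For the tuner, (8) reads $\eta\le t_0+\eta-t_b$, which is true.

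For $a\in D_i$, each member of $D_i$ contributes at most $1$ to the left side of (8). The later groups and the tuner have $|D_i|$ members in total, and each contributes at most $-1$. So the left side is nonpositive, and (8) holds.

*Cost.* Give $r\to x$ cost $K$, and give the arcs from $r$ to the other unkilled main terminals cost $5G+7$. Then $K\le Z\le\mathrm{OPT}\le2K$, so $U$ is admissible. There are at most $k/2+O(M^2G)\le k$ terminals. Pad to exactly $k$ with terminals that have free arcs from $r$, and buy these arcs first.

If the script ended in Phase 1, the links cost at least $\lfloor k/2\rfloor=\Omega(M^3G^2)$. Otherwise at least $MG$ rounds are sponsored. Each has $M$ links, and each of these costs at least $\sum_{a\in D_0}t(a)\ge MG$. In both cases Lemma 6 gives a ratio of $\Omega(M^3G^2/K)=\Omega(M^2G)$. $\square$

**Theorem 6** *For all large $k$ there is a quasi-bipartite instance with at most $k$ terminals on which, with suitable tie-breaking, every choice of steps gives $c(F)=\Omega(\sqrt k)\,\mathrm{OPT}$.*

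**Proof:** Let $q=\lfloor\sqrt{k/2}\rfloor$. Take a non-traveller $a$ and travellers $b,b'$, whose arcs from $r$ cost $q+1$, $q$ and $4q+1$ respectively. Thus $\mathrm{OPT}\le6q+2$.

Give $b$ a chain of $q^2$ unsponsored links of cost $1$. Give $b'$ a chain of $q$ links of cost $q+2$, all but the first sponsored by $a$. Both exits cost $1$. Free arcs are bought as in Lemma 6.

If $r\to b$ is never chosen, the output contains the whole chain of $b$ and costs at least $q^2$.

Otherwise, when $r\to b$ is chosen, its slack $q-t$ is at most the slack of the next link or exit of $b$. Hence $t\ge q-1$. Comparing levels, we see that $r\to a$ is chosen after $r\to b$ and before any link of $b'$. From then on, every sponsored link has slack at most $3$. So the $j$-th link of $b'$ has level at most $q+2+3(j-1)$, and its exit has level at most $4q$. The arc $r\to b'$ is therefore never chosen. The output contains the whole chain of $b'$ and again costs at least $q^2$. $\square$

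## 5. Future Directions

- *Rules that are not local.* Theorem 5 does not cover rules that use randomness or inspect the whole instance. For these, Theorems 3 and 6 leave the best exponent of $k$ between $1/2$ and $2/3$.
- *The constant for set cover.* For fixed $\lambda$, does the worst-case ratio divided by $k^\lambda$ converge, and to what?
- *Computational behavior.* We have not tested the shrinking-margin rule. It would be useful to compare it with $PDint(\lambda)$ on random instances like those of [7].
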